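\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[body={16cm, 22cm},centering]{geometry}

\newtheorem*{morse}{Theorem}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ev}{ev}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
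\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{Jacobi Curves and Controllable Pairs: the Topology of Regular Second Variations of Given Morse Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Morse index of an extremal is the Maslov index of its Jacobi curve. We determine the homotopy theory behind this equality. Consider a second variation with fixed end-points, $n$ states and any number of controls. Assume the strong Legendre condition, controllability on every subinterval, and bounded, almost everywhere continuous coefficients. We prove that the space of additional state costs that make it non-degenerate of index $d$ is weakly homotopy equivalent to the moduli space of controllable pairs $(a,b)$, where $a$ is a symmetric $d\times d$ matrix and $b$ is a $d\times n$ matrix. The answer does not depend on the control system. We deduce the mod $2$ cohomology ring of this space and characterize the negative bundles of families of such second variations. We also show that the Jacobi curve defines a $d$-connected map to a component of the loop space of the Lagrangian Grassmannian, which is sharp for $n\geq2$. The main tool needs the same controllability, but neither the strong Legendre condition nor continuity: a second variation of finite index $d$ becomes non-negative under $d$ scalar constraints, each imposed at a single moment of time.
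\end{abstract}

\section*{Introduction}

Let $Q$ be the second variation along an extremal of a smooth functional
$$
\int_0^1 L(t,q,\dot q)\,dt,\qquad q\in\R^n,\qquad L_{\dot q\dot q}>0,
$$
with both end-points fixed. The Jacobi equation of the extremal is a linear Hamiltonian system in the space $\Sigma=\R^n\times\R^n$ with the symplectic form
$$
\sigma\big((p,q),(p',q')\big)=p\cdot q'-q\cdot p'.
$$
Its flow carries the vertical plane $\Pi=\{(p,0)\}$ along a curve $L_t$ in the Lagrangian Grassmannian $L(\Sigma)$, the \emph{Jacobi curve}. A time $\tau>0$ is \emph{conjugate} if $L_\tau\cap\Pi\neq\{0\}$. We write $\ind Q$ for the negative inertia index.

\begin{morse}[Morse, see~\cite{Du}]
One has $\ind Q=\sum_{0<\tau<1}\dim(L_\tau\cap\Pi)$.
\end{morse}

This is a statement about connected components. If $Q$ is non-degenerate, then $L_t$ is a path from $\Pi$ to the contractible set $\Pi^\pitchfork$ of planes transversal to $\Pi$. The space $\Omega$ of all such paths is homotopy equivalent to the loop space of $L(\Sigma)$. Its components $\Omega_d$, $d\in\Z$, are labelled by the Maslov index, and with the usual normalization the theorem says that the Jacobi curve lies in $\Omega_{\ind Q}$~\cite{Ar2}.

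Agrachev and Beschastnyi~\cite{AB} extended the relation between the Morse and Maslov indices to extremals of finite index in optimal control; see also~\cite{AB2,AM}. For fixed end-points, the Hessian of~\cite[Appendix A]{AB} takes, after an integration by parts, the form
\begin{equation}
\label{eq:Q}
Q(u)=\int_0^1\big(u\cdot Ru+2u\cdot Nq-q\cdot C_0q\big)\,dt,\qquad \dot q=Aq+Bu,\quad q(0)=q(1)=0.
\end{equation}
Here $u\in L^2([0,1],\R^k)$, and all matrices are bounded measurable functions of $t$. We call $Q$ \emph{regular} if $R$ is uniformly positive definite. We call it \emph{totally controllable} if the linear system can join any two states on any subinterval. For a problem without constraints on the control, this means that no sub-arc of the extremal is abnormal.

The index theorem does not say whether two second variations of the same index can be deformed into each other without becoming degenerate. Nor does it say which invariants a family of second variations has, or how much of the topology of $\Omega$ is visible to extremals. In optimal control these questions should be asked for a \emph{fixed} control system. When $k<n$, its Jacobi curves obey differential constraints and fill only a thin subset of $\Omega$, so one might expect the answer to depend on the system. We show that it does not, and we compute it.

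A pair $(a,b)$ of a symmetric $d\times d$ matrix and a $d\times n$ matrix is \emph{controllable} if the columns of $b,ab,a^2b,\dots$ span $\R^d$. The group $O(d)$ acts freely on controllable pairs by changes of basis in $\R^d$. Let $K_{n,d}$ be the quotient manifold, and let $\cE$ be the associated vector bundle with fibre $\R^d$. Recall that a map is \emph{$d$-connected} if it is bijective on $\pi_m$ for $m<d$ and surjective on $\pi_d$.

\begin{maintheorem}
\label{thm:A}
Let the form~\eqref{eq:Q} be regular and totally controllable, with coefficients that are continuous almost everywhere. Let $\cV_d$ be the space of smooth maps $V:[0,1]\to\Sym(n)$ for which $Q-\int_0^1q\cdot Vq\,dt$ is non-degenerate of index $d$. Then:
\begin{enumerate}
\item $\cV_d$ is weakly homotopy equivalent to $K_{n,d}$, and the bundle of negative subspaces corresponds to $\cE$;
\item $\cV_d$ has the weak homotopy type of a finite connected complex of dimension $d(n-1)$, and
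$$
H^*(\cV_d;\Z_2)\cong\big(\Z_2[x_1,\dots,x_d]/(x_1^n,\dots,x_d^n)\big)^{S_d},\qquad\deg x_i=1;
$$
\item the map $\cV_d\to\Omega_d$ given by the Jacobi curve is $d$-connected, and for $n\geq2$ it is not $(d+1)$-connected.
\end{enumerate}
\end{maintheorem}

In a nonlinear problem, $V$ comes from an extra running cost that vanishes to first order along the trajectory, so the extremal does not change. The same conclusions hold if the whole cost is allowed to vary among regular ones (Theorem~\ref{thm:main}). Thus the Morse index is the only deformation invariant of a single such extremal, while families are classified by maps into a finite-dimensional manifold. In particular, we find exactly which vector bundles occur as negative bundles (Corollary~\ref{cor:bundles}). For smooth, totally controllable second variations with $R\equiv0$, $\rank B\equiv k<n$ and the Goh condition, the corresponding space is $K_{n-k,d}$ (Corollary~\ref{cor:singular}).

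The link between the two sides is that a point of $K_{n,d}$ can be read in two ways. It records $d$ conjugate times together with their covectors. It also records $d$ \emph{point constraints}, that is, conditions $p\cdot q(\tau)=0$ with $\tau\in(0,1)$ and $p\in\R^n$. The second reading gives a result that holds for degenerate extremals too.

\begin{maintheorem}
\label{thm:B}
Let the form~\eqref{eq:Q} be totally controllable, with bounded measurable coefficients and no assumption on $R$. If $\ind Q<\infty$, then $\ind Q$ is the least number of point constraints under which $Q$ is non-negative.
\end{maintheorem}

In the language of elastic rods, $d$ unstable modes can be suppressed by $d$ scalar supports. Consequently, in the regular case, the Courant--Fischer max-min principle is attained on point constraints (Remark~\ref{rem:maxmin}).

Let us describe the closest earlier work. The components of spaces of linear Hamiltonian systems were studied by Gelfand and Lidskii~\cite{GL}, and the topology of families of symmetric operators by Arnold~\cite{Ar1}. Negative bundles entered control theory in the work of Agrachev~\cite{Ag}. Index theorems for families, such as those of Nicolaescu~\cite{Ni}, compute a stable class from boundary data, but do not determine which families exist. For the operators $-\ddot q-Vq$ there is a complete inverse spectral theory~\cite{CK}, from which that case of Theorem~\ref{thm:A} might also be extracted. We know of no such theory for a general control system. Spaces of curves with differential constraints can have intricate homotopy types, as Saldanha's theorem on locally convex curves shows~\cite{Sa}.

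The approximation of loop spaces by rational maps goes back to Segal~\cite{Se}. Crabb and Mitchell~\cite{CM} studied finite-dimensional filtrations of the loop space of $U(n)/O(n)$. Symmetric transfer functions and moduli of controllable pairs were studied in~\cite{BD,He}. Our statements about $K_{n,d}$ itself are variants of these results; the main new point is its identification with spaces of second variations. Theorem~\ref{thm:B} is related to the theorem of Melkman and Micchelli on optimal spline spaces~\cite{MM}, which relies on total positivity.

The plan is as follows. Section~\ref{sec:forms} introduces the spaces of second variations and of controllable pairs. In Subsection~\ref{sec:curves} we find the homotopy type of the space of monotone curves in $L(\Sigma)$. Subsection~\ref{sec:points} is about point constraints and contains the proof of Theorem~\ref{thm:B}. In Subsection~\ref{sec:main} we prove Theorem~\ref{thm:A} and its corollaries. Appendix~\ref{app:K} treats the topology of $K_{n,d}$, and Appendix~\ref{app:aux} contains the proofs of the auxiliary lemmas.

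\section{Second variations of constrained variational problems}
\label{sec:forms}

\subsection{General definitions}

Let $\cH$ be the convex set of Hamiltonians
$$
H(t,p,q)=\tfrac12\,p\cdot P(t)p+p\cdot D(t)q+\tfrac12\,q\cdot C(t)q,\qquad P\geq0,
$$
with integrable coefficients, in the $L^1$-topology. The Jacobi curve $L_t$ of $H$ is the image of $\Pi$ under the flow of
\begin{equation}
\label{eq:jacobi}
\dot q=Pp+Dq,\qquad\dot p=-D^Tp-Cq.
\end{equation}
To $H$ we attach the quadratic form
\begin{equation}
\label{eq:QH}
Q_H(w)=\int_0^1\big(|w|^2-q\cdot Cq\big)\,dt,\qquad\dot q=Dq+P^{1/2}w,\quad q(0)=q(1)=0,
\end{equation}
defined on a closed subspace of $L^2([0,1],\R^n)$. We say that $H$ is totally controllable if the system in~\eqref{eq:QH} is. If $P>0$, then $q$ determines $w$, and we also write $Q_H(q)$.

A regular form~\eqref{eq:Q} has the maximized Hamiltonian
\begin{equation}
\label{eq:legendre}
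P=BR^{-1}B^T,\qquad D=A-BR^{-1}N,\qquad C=C_0+N^TR^{-1}N.
\end{equation}
Completing the square shows that $Q$ and $Q_H$ differ only by positive direct summands, formed by the controls that do not move the state. So we may work with $Q_H$.

\begin{definition}
We denote by $\cH_d$ the set of $H\in\cH$ such that $L_1\cap\Pi=\{0\}$ and $\ind Q_H=d$. For $\cC\subset\cH$ we put $\cC_d=\cC\cap\cH_d$. We denote by $\cS$ the set of smooth Hamiltonians with $P>0$.
\end{definition}

The next two lemmas are standard. Their proofs are in Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item The map $w\mapsto q$, with $q(0)=0$, is a compact operator $L^2\to C^0$ that depends on $H\in\cH$ continuously in norm.
\item One has $L_1\cap\Pi=\{0\}$ if, and only if, $w\mapsto q(1)$ is onto and $Q_H$ is non-degenerate. The set $\cH_d$ is open in $\cH$, and the negative spectral subspaces of $Q_H$ form a vector bundle over it, the \emph{negative bundle}.
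\item Let $H,H'\in\cH$ be bounded, let $P'$ be uniformly positive, and let $H'\geq H+\frac\delta2|q|^2$ with $\delta\geq0$. Then $Q_H(w)\geq Q_{H'}(q)+\delta\int_0^1|q|^2dt$, where $q$ is the trajectory of $w$.
\end{enumerate}
\end{lemma}

\begin{lemma}[cf.~\cite{Pa}]
\label{lem:convex}
Let $\varphi:X\to X'$ be a continuous affine map with dense image between convex subsets of locally convex spaces. For every open $U\subset X'$, the map $\varphi^{-1}(U)\to U$ is a weak homotopy equivalence.
\end{lemma}

In particular, $\cS_d\to\cH_d$ is a weak equivalence, whether $\cS$ carries the uniform or the $C^\infty$-topology. For the same reason, either topology may be used in Theorem~\ref{thm:A}.

\subsection{Classes of optimal control problems}

A \emph{potential} is a smooth map $V:[0,1]\to\Sym(n)$. We write $H+V$ for the Hamiltonian obtained by replacing $C$ with $C+V$.

\begin{definition}
\label{def:class}
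A \emph{class} is a non-empty convex set $\cC\subset\cH$, with the uniform topology, such that:
\begin{enumerate}
\item every $H\in\cC$ is bounded, continuous almost everywhere in $t$, and totally controllable;
\item $H+V\in\cC$ for every $H\in\cC$ and every potential $V$.
\end{enumerate}
\end{definition}

\begin{example}
The smallest classes have the form $\{H_0+V\}$, and these are the ones in Theorem~\ref{thm:A}. For $H_0=\frac12|p|^2$ we get the Jacobi operators $-\ddot q-Vq$ of Riemannian geodesics in dimension $n+1$. For the chain of integrators $q=(y,\dots,y^{(n-1)})$, $u=y^{(n)}$, with the cost $u^2$, we get all formally self-adjoint scalar operators $(-1)^ny^{(2n)}+\dots$ with smooth real coefficients and clamped ends. By Lemma~\ref{lem:convex}, it does not matter that different potentials may give the same operator.
\end{example}

\begin{example}
\label{ex:costs}
The set $\cS$ is a class. So is the set of Hamiltonians of all smooth regular costs for a fixed smooth, totally controllable system. Indeed, \eqref{eq:legendre} is affine in the coordinates $(R^{-1},R^{-1}N,C)$ on the space of costs. By Lemma~\ref{lem:convex}, the non-degenerate costs of index $d$ form a space weakly equivalent to the space of their Hamiltonians.
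\end{example}

\begin{example}
\label{ex:split}
Controllability on $[0,1]$ alone is not enough for Theorem~\ref{thm:A}. Let $n=2$, with $\dot q=(u,0)$ for $t<1/2$ and $\dot q=(0,u)$ for $t>1/2$. The problem splits into two scalar ones, and the index can be shared between them in $d+1$ ways. So $\cV_d$ is disconnected for $d\geq1$.
\end{example}

\subsection{Controllable pairs}

A pair $(a,b)$ is controllable exactly when $b^Tx\neq0$ for every eigenvector $x$ of $a$. Let $E_\tau$ be the spectral projections of $a$. To $\kappa=[a,b]\in K_{n,d}$ we attach a matrix measure and a rational function:
$$
\mu_\kappa=\sum_\tau\mu_\tau\delta_\tau,\qquad\mu_\tau=b^TE_\tau b,\qquad F_\kappa(t)=b^T(a-t)^{-1}b=\sum_\tau\frac{\mu_\tau}{\tau-t}.
$$
This identifies $K_{n,d}$ with the set of finitely supported non-negative $\Sym(n)$-valued measures with $\sum\rank\mu_\tau=d$. For measures supported in a fixed compact set, convergence in $K_{n,d}$ is weak convergence. Indeed, along a weakly convergent sequence the pairs $(a,b)$ stay bounded. Each limit pair represents the limit measure, and it is controllable because this measure has total rank $d$.

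For an open interval $I$, let $K_{n,d}(I)$ consist of the measures supported in $I$. Applying increasing functions to $a$, we see that $K_{n,d}(I)\to K_{n,d}$ is a homotopy equivalence. The following facts are proved in Appendix~\ref{app:K}.

\begin{proposition}
\label{prop:K}
\begin{enumerate}
\item $K_{n,d}$ is homotopy equivalent to a finite complex whose cells are counted by the Gaussian binomial coefficient $\binom{n-1+d}{d}_s$. This complex is connected and has dimension $d(n-1)$.
\item $H^*(K_{n,d};\Z_2)$ is the ring in Theorem~\ref{thm:A}, and the Stiefel--Whitney classes of $\cE$ are the elementary symmetric functions of the $x_i$.
\item The map $K_{n,d}((0,\infty))\to K_{n,d+n}$, $\mu\mapsto\id\cdot\,\delta_0+\mu$, is $d$-connected.
\end{enumerate}
\end{proposition}

\section{Symplectic geometry and homotopy type theorems}

Throughout this section we write $K=K_{n,d}((0,1))$.

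\subsection{Curves in the Lagrangian Grassmannian}
\label{sec:curves}

As in~\cite{AB}, the velocity of a smooth curve $\Lambda(t)\in L(\Sigma)$ is the quadratic form $\dot\Lambda(\lambda)=\sigma(\lambda,\dot\lambda)$ on $\Lambda(t)$. The curve is \emph{strictly monotone} if $\dot\Lambda>0$ for all $t$. It is carried by the flow of $H$ exactly when $\dot\Lambda=2H|_\Lambda$. A \emph{crossing} is a time $\tau$ with $\Lambda(\tau)\cap\Pi\neq\{0\}$, and its multiplicity is the dimension of this intersection. The crossing is \emph{positive} if $\dot\Lambda(\tau)$ is positive definite on the intersection.

Away from the crossings we write $\Lambda(t)=\{(-S(t)q,q)\}$, so that $\dot\Lambda=q\cdot\dot Sq$. Let $J(p,q)=(-q,p)$. The curve $e^{tJ}\Pi$ is strictly monotone, and for it $S=-\cot t\cdot\id$.

\begin{definition}
Let $\cX_d\subset\Omega_d$ be the space of smooth curves from $\Pi$ to $\Pi^\pitchfork$ all of whose crossings, including $t=0$, are positive, with total multiplicity $d$ in $(0,1)$. Let $\cJ_d\subset\cX_d$ be the subspace of strictly monotone curves. Both spaces carry the $C^\infty$-topology. Define $c:\cX_d\to K$ by
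$$
c(\Lambda)=\sum_{0<\tau<1}\mu_\tau\delta_\tau,\qquad\mu_\tau=\sum_ip_ip_i^T,
$$
where the vectors $(p_i,0)$ form a basis of $\Lambda(\tau)\cap\Pi$ that is orthonormal for $\dot\Lambda(\tau)$.
\end{definition}

\begin{lemma}
\label{lem:crossing}
The set $\cX_d$ is open among the smooth curves starting at $\Pi$, and $c$ is continuous. At a positive crossing, $S(t)=\mu_\tau/(\tau-t)+O(1)$, and the determinant of the projection of $\Lambda(t)$ to the $q$-space has a zero of order equal to the multiplicity.
\end{lemma}

The proof is in Appendix~\ref{app:aux}.

\begin{theorem}
\label{thm:curves}
The map $c:\cX_d\to K$ and its restriction to $\cJ_d$ are weak homotopy equivalences. The inclusion $\cX_d\to\Omega_d$ is $d$-connected. For $n\geq2$ it is not $(d+1)$-connected.
\end{theorem}

\begin{proof}
\emph{Step 1.} We construct curves with prescribed poles. Let $\cN$ be the space of triples $(M,\kappa,G)$, where $M$ is a positive definite $n\times n$ matrix, $\kappa=[a,b]\in K$, and $G\in C^\infty([0,1],\Sym(n))$. Put
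\begin{equation}
\label{eq:normal}
S(t)=-\frac Mt+F_\kappa(t)+G(t).
\end{equation}
The pair $\hat a=0\oplus a$, $\hat b=\binom{M^{1/2}}{b}$ is controllable, and~\eqref{eq:normal} represents the curve
$$
\Lambda(t)=\big\{(-\hat b^Tx-G(t)q,\,q)\ :\ (\hat a-t)x=\hat bq\big\}.
$$
By controllability, the solutions $(x,q)$ form an $n$-dimensional space for every $t$, and this space injects into $\Sigma$. So $\Lambda$ is smooth across the poles and depends continuously on the triple. Differentiating $(\hat a-t)x=\hat bq$ gives $\hat bq\cdot\dot x-x\cdot\hat b\dot q=|x|^2$, and therefore
\begin{equation}
\label{eq:velocity}
\dot\Lambda=|x|^2+q\cdot\dot Gq.
\end{equation}
Hence $\Lambda\in\cX_d$ and $c(\Lambda)=\kappa$. We have obtained a continuous injection $e:\cN\to\cX_d$ such that $c\circ e$ is the projection to $K$. This projection is a homotopy equivalence.

The form $|x|^2$ is positive definite on $\Lambda(t)$, because $\hat b$ is injective. By~\eqref{eq:velocity}, the set $e^{-1}(\cJ_d)$ contains all triples with $G=0$ and is preserved by $G\mapsto sG$, $0\leq s\leq1$. So its projection to $K$ is a homotopy equivalence as well.

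\emph{Step 2.} We show that $e^{-1}(U)\to U$ is a weak equivalence for every open $U\subset\cX_d$. With $U=\cX_d$ and $U=\cJ_d$, this proves the first assertion.

Let $\Lambda_y\in U$ be a family parametrized by a closed disc, with a lift to $\cN$ over the boundary. Let $\beta$ be the Bernstein approximation operator of a high degree. It preserves values at $t=0$, and it converges to the identity uniformly on compact subsets of $C^\infty$. After a homotopy of the family and its lift, we may assume that $G$ is a polynomial of bounded degree over the boundary, and that the family is radially constant on a collar.

Embed $L(\Sigma)$ analytically in a Euclidean space, and let $\rho$ be an analytic retraction of a neighbourhood onto it. Let $\chi(y)$ be a cut-off function supported in the collar and equal to $1$ on the boundary. Replace $\Lambda_y$ by
$$
\rho\big(\chi(y)\Lambda_y+(1-\chi(y))\beta\Lambda_y\big).
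$$
The new family is homotopic to the old one in $U$, relative to the boundary. It extends holomorphically to a fixed complex neighbourhood of $[0,1]$, continuously in $y$.

For every $y$, the determinant in Lemma~\ref{lem:crossing} has exactly $n+d$ zeros on $[0,1]$. By Rouch\'e's theorem and compactness, it has no other zeros in a smaller complex neighbourhood, independent of $y$. Let $-M_y$ be the residue of $S_y$ at $0$, and let $\kappa_y=c(\Lambda_y)$. Then $G_y=S_y+M_y/t-F_{\kappa_y}$ is holomorphic in this neighbourhood. It is continuous in $y$ on a contour around $[0,1]$, and hence in the $C^\infty$-topology, by the Cauchy formula. This lifts the whole family to $\cN$. The lift extends the given one because $e$ is injective.

\emph{Step 3.} Let $r(\Lambda)(t)=e^{\pi tJ}\Lambda(t)$. This is a homeomorphism $\Omega_d\to\Omega_{d+n}$ that sends $\cJ_d$ into $\cJ_{d+n}$. We claim that $r:\cJ_d\to\cJ_{d+n}$ is $d$-connected.

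Fix a smooth non-decreasing function $\psi$ that vanishes near $0$ and equals $1$ on $[1/3,1]$. For $\kappa\in K_{n,d}((1/2,1))$ define a curve $\Lambda_\kappa$ by
$$
S(t)=-\cot t\cdot\id+\psi(t)\big(F_\kappa(t)-F_\kappa(0)\big).
$$
It is strictly monotone: on $[0,1/2]$ both $F_\kappa-F_\kappa(0)$ and its derivative are non-negative, and on $[1/3,1]$ the computation~\eqref{eq:velocity} applies. Since $c(\Lambda_\kappa)=\kappa$, the map $\kappa\mapsto\Lambda_\kappa$ is a weak equivalence into $\cJ_d$.

For small $t$ we have $\Lambda_\kappa(t)=e^{tJ}\Pi$. Extend $\Lambda_\kappa$ to $[-\pi,1]$ by this formula, and rescale the time to $[0,1]$. Both the extended curve and $r(\Lambda_\kappa)$ have the form
$$
e^{\theta(t)J}\Lambda_\kappa(\tau(t)),\qquad\dot\theta\geq0,\quad\dot\tau\geq0,\quad\dot\theta+\dot\tau>0,
$$
where $\theta$ runs from $0$ to $\pi$ and $\tau$ runs from $0$ to $1$. Such pairs $(\theta,\tau)$ form a convex set, so the two families are homotopic in $\cJ_{d+n}$. Up to the rescaling, $c$ sends the extended curve to $\id\cdot\,\delta_0+\mu_\kappa$. The claim now follows from Proposition~\ref{prop:K}(3).

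\emph{Step 4.} The open sets $r^{-j}(\cJ_{d+jn})$, $j\geq0$, increase. They exhaust the space of smooth curves in $\Omega_d$, which is weakly equivalent to $\Omega_d$. By Step 3, each inclusion between them is $d$-connected. So $\cJ_d\to\Omega_d$ is $d$-connected, and the same holds for $\cX_d$.

Let $n\geq2$. Since $d+n\geq d+2$, we get $H^{d+1}(\Omega_d;\Z_2)\cong H^{d+1}(K_{n,d+n};\Z_2)$. By Proposition~\ref{prop:K}(2), the dimension of this space is the number of partitions of $d+1$ into parts smaller than $n$. For $K_{n,d}$ the partition $1+\dots+1$ is missing. So the inclusion is not injective on $H^{d+1}$, and it is not $(d+1)$-connected.
\end{proof}

\begin{proposition}
\label{prop:all}
The Jacobi curve defines a weak equivalence $\cS_d\to\cX_d$. Consequently there is a chain of weak equivalences
\begin{equation}
\label{eq:chain}
\cH_d\longleftarrow\cS_d\longrightarrow\cX_d\stackrel{c}{\longrightarrow}K.
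\end{equation}
\end{proposition}

\begin{proof}
Give $\cS$ the $C^\infty$-topology. For $H\in\cS$ all crossings of the Jacobi curve are positive, because $2H|_\Pi=P$. By the Morse theorem, $H\in\cS_d$ exactly when its Jacobi curve lies in $\cX_d$. Given a compact family in $\cX_d$, let $\pi_t$ be the orthogonal projection onto $\Lambda(t)$, and put
$$
H(t,\lambda)=\tfrac12\dot\Lambda(\pi_t\lambda)+m|\lambda-\pi_t\lambda|^2.
$$
The Jacobi curve of $H$ is $\Lambda$. For large $m$ we have $H|_\Pi>0$, because the crossings are positive. So compact families lift to $\cS_d$. Any two lifts are joined by a segment of lifts, which proves the proposition.
\end{proof}

For $H\in\cS_d$ we write $c(H)$ for the value of $c$ on its Jacobi curve.

\subsection{Point constraints}
\label{sec:points}

For $\kappa=[a,b]\in K$ and a continuous function $q:[0,1]\to\R^n$, put
$$
\ev_\kappa q=\sum_\tau E_\tau b\,q(\tau)=\sum_{i=1}^nq_i(a)\,be_i\in\cE_\kappa,\qquad\text{so that}\qquad|\ev_\kappa q|^2=\sum_\tau q(\tau)\cdot\mu_\tau q(\tau).
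$$
Here $e_i$ is the standard basis of $\R^n$, and $q_i(a)$ is a function of the symmetric matrix $a$. The second expression shows that $\ev_\kappa q$ is continuous in $\kappa$, uniformly for $q$ in a compact subset of $C^0$. This remains true when atoms collide. The equation $\ev_\kappa q=0$ consists of $d$ point constraints, namely $q(\tau)\perp\im\mu_\tau$.

\begin{lemma}
\label{lem:supports}
If $H\in\cS_d$ and $\kappa=c(H)$, then $Q_H\geq0$ on $\ker\ev_\kappa$.
\end{lemma}

\begin{proof}
We use the classical broken Jacobi fields. Let $0<\tau<1$ and $(p,0)\in L_\tau\cap\Pi$. Take the solution of~\eqref{eq:jacobi} that passes through $(p,0)$ at time $\tau$. Let $z$ be its $q$-component on $[0,\tau]$, extended by zero. Then $z\in H^1_0$, and integration by parts gives
$$
Q_H(z,q)=p\cdot q(\tau),\qquad\forall q\in H^1_0.
$$
Hence these fields span a $d$-dimensional space $Z$ whose $Q_H$-orthogonal complement is $\ker\ev_\kappa$. If $z'$ is such a field with $\tau'\leq\tau$, then $z'(\tau)=0$. So $Q_H$ vanishes on $Z$.

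Suppose that $Q_H(q)<0$ for some $q\in\ker\ev_\kappa$. Then $Q_H\leq0$ on the $(d+1)$-dimensional space $Z\oplus\R q$. This is impossible for a non-degenerate form of index $d$.
\end{proof}

To reach degenerate problems we need a compactness statement, proved in Appendix~\ref{app:aux}. Let $\cU\subset L^2$ be the domain of the form~\eqref{eq:Q}.

\begin{lemma}
\label{lem:compact}
Let the system in~\eqref{eq:Q} be totally controllable, and let $W_m\subset\cU$ be subspaces, each defined by at most $d$ point constraints. Then there are a subsequence and a subspace $W$, defined by at most $d$ point constraints, such that every $u\in W$ is a strong limit of elements $u_m\in W_m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $d=\ind Q$. Fewer than $d$ linear constraints cannot make $Q$ non-negative, so we only have to show that $d$ point constraints suffice.

Since the index is finite, the Legendre condition $R\geq0$ holds almost everywhere. Fix $\varepsilon>0$. The form
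$$
Q_\varepsilon(u)=Q(u)+\varepsilon\int_0^1|u|^2dt+\varepsilon'\int_0^1|q|^2dt
$$
is regular and has index $d'\leq d$. Its index drops whenever $\varepsilon'$ passes a value at which the form is degenerate. So we can choose $\varepsilon'\in(0,\varepsilon)$ for which it is non-degenerate. Its Hamiltonian $H$ then lies in $\cH_{d'}$.

This set is open. Hence $H'=H+\frac\delta2|p|^2$ lies in $\cH_{d'}$ for a small $\delta>0$, and the mollifications $H_m$ of $H'$ lie in $\cS_{d'}$ for large $m$. Let $W_m\subset\cU$ be defined by the constraints $c(H_m)$, and let $W^\varepsilon$ be the subspace given by Lemma~\ref{lem:compact}.

Take $u\in W^\varepsilon$ and $u_m\to u$ with $u_m\in W_m$. The trajectories $q_m$ converge to $q$ in $H^1_0$. The coefficients of $H_m$ and the matrices $P_m^{-1}$ converge boundedly almost everywhere. By Lemmas~\ref{lem:basic}(3) and~\ref{lem:supports},
$$
Q_\varepsilon(u)\geq Q_{H'}(q)=\lim_{m\to\infty}Q_{H_m}(q_m)\geq0.
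$$
Finally, apply Lemma~\ref{lem:compact} to the subspaces $W^\varepsilon$ as $\varepsilon\to0$. The form $Q$ is non-negative on the resulting subspace.
\end{proof}

\begin{remark}
\label{rem:maxmin}
Let $Q$ be regular and totally controllable, with eigenvalues $\lambda_1\leq\lambda_2\leq\dots$ relative to $\int|q|^2$. Applying Theorem~\ref{thm:B} to $Q-\lambda_{d+1}\int|q|^2$, we obtain
$$
\lambda_{d+1}=\max_{\tau_j,\,p_j}\ \inf\left\{\frac{Q(u)}{\int_0^1|q|^2dt}\ :\ q\neq0,\ \ p_j\cdot q(\tau_j)=0,\ \ j=1,\dots,d\right\}.
$$
\end{remark}

\subsection{The homotopy type of a class}
\label{sec:main}

We can now pass from all Hamiltonians to a given class. The idea is to add a large potential concentrated on the point constraints of Lemma~\ref{lem:supports}. However large it is, it does not change the index, and once it is large, the original problem can be deformed away.

\begin{theorem}
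\label{thm:main}
For every class $\cC$ in the sense of Definition~\ref{def:class}, the inclusion $j:\cC_d\to\cH_d$ is a weak homotopy equivalence. Under the resulting equivalence of $\cC_d$ with $K_{n,d}$, the negative bundle corresponds to $\cE$.
\end{theorem}

\begin{proof}
Let $Y$ be a finite complex, and write $[Y,\cdot\,]$ for sets of homotopy classes. The chain~\eqref{eq:chain} gives a bijection $c_*:[Y,\cH_d]\to[Y,K]$.

\emph{Step 1.} We define a map $\iota_\cC:[Y,K]\to[Y,\cC_d]$. Given $\kappa:Y\to K$, call a continuous family $H_y\in\cC$ \emph{adapted} to $\kappa$ if $Q_{H_y}$ is positive definite on $\ker\ev_{\kappa_y}$ for all $y$. Every family becomes adapted after subtracting a large constant potential $m\cdot\id$, and an adapted family stays adapted for all $m\geq0$. For an adapted family consider the forms
$$
Q_y^\lambda(w)=Q_{H_y}(w)-\lambda|\ev_{\kappa_y}q|^2,\qquad\lambda\geq0.
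$$
By total controllability, the values of $q$ at finitely many interior times can be prescribed. So $\ev_{\kappa_y}$ is onto, and its kernel has codimension $d$. The form $Q^\lambda_y$ is positive on this kernel. Hence
\begin{equation}
\label{eq:bound}
\ind Q_y^\lambda+\dim\ker Q_y^\lambda\leq d,\qquad\forall\lambda\geq0.
\end{equation}
For large $\lambda$, the form is negative on a complement of the kernel. By Lemma~\ref{lem:basic}(1) and compactness, one $\lambda$ serves for all $y$. Then $Q_y^\lambda$ is non-degenerate of index $d$, and $\ev_{\kappa_y}$ maps its negative subspace isomorphically onto $\cE_{\kappa_y}$.

Let $V_y^\eta$ be the mollification of the measure $\mu_{\kappa_y}$ at scale $\eta$. By Lemma~\ref{lem:basic}(1), the forms of the Hamiltonians $H_y+\lambda V^\eta_y$ converge in norm to $Q_y^\lambda$ as $\eta\to0$. The convergence is uniform in $y$ and in bounded $\lambda$. For large $\lambda$ and then small $\eta$ we obtain a map
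$$
Y\to\cC_d,\qquad y\mapsto H_y+\lambda V_y^\eta,
$$
whose negative bundle is $\kappa^*\cE$. Let $\iota_\cC[\kappa]$ be its homotopy class.

This class does not depend on the choice of $\lambda$ and $\eta$. Two adapted families can be joined through adapted families: subtract $m\cdot\id$ from both, and then use the segment between them. Applying the construction to $Y\times[0,1]$, we see that $\iota_\cC[\kappa]$ depends only on $[\kappa]$.

The same argument compares $\cC$ with $\cS$. A segment from a point of $\cC$ to a point of $\cS$ consists of totally controllable Hamiltonians, because $P>0$ on it except possibly at the first end. Therefore
\begin{equation}
\label{eq:independent}
j_*\iota_\cC=j_*\iota_\cS:[Y,K]\to[Y,\cH_d].
\end{equation}

\emph{Step 2.} We prove that
\begin{equation}
\label{eq:inverse}
\iota_\cC\,c_*\,j_*=\id\qquad\text{on }[Y,\cC_d].
\end{equation}
Let $H_y\in\cC_d$ be a continuous family. Each $H_y$ is Riemann integrable in $t$, so it has smooth majorants arbitrarily close to it in $L^1$. Add a small multiple of $|p|^2+|q|^2$ to them, and use a partition of unity on $Y$. We obtain a continuous family $H'_y\in\cS$, uniformly close to $H_y$ in $L^1$, such that
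$$
H'_y\geq H_y+\tfrac\delta2\big(|p|^2+|q|^2\big)\qquad\text{for some }\delta>0.
$$
Since $\cH_d$ is open, we may assume that the segments from $H_y$ to $H'_y$ lie in $\cH_d$. Thus $c_*j_*[H]$ is represented by $\kappa_y=c(H'_y)$.

By Lemmas~\ref{lem:basic}(3) and~\ref{lem:supports}, we have $Q_{H_y}\geq\delta\int|q|^2$ on $\ker\ev_{\kappa_y}$. If $q=0$, then $Q_{H_y}(w)=\|w\|^2$. So the family $H_y$ is itself adapted to $\kappa$.

The forms $Q^\lambda_y$ decrease with $\lambda$, and they have index $d$ at $\lambda=0$. By~\eqref{eq:bound}, they are non-degenerate of index $d$ for \emph{all} $\lambda\geq0$. Hence, for large $\lambda_0$ and small $\eta$, the family $H_y+\lambda V^\eta_y$, $0\leq\lambda\leq\lambda_0$, is a homotopy in $\cC_d$ from $H$ to a representative of $\iota_\cC[\kappa]$. This proves~\eqref{eq:inverse}.

\emph{Step 3.} By~\eqref{eq:inverse}, the map $j_*$ is injective. For the class $\cS$ it is bijective, so~\eqref{eq:inverse} gives $j_*\iota_\cS=c_*^{-1}$. By~\eqref{eq:independent}, we have $j_*\iota_\cC=c_*^{-1}$ for every class.

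Taking a point for $Y$, we see that $\cC_d$ is non-empty and path connected. Taking spheres, we see that $j$ is injective on homotopy groups. Finally, take for $\kappa:Y\to K$ a homotopy equivalence, which exists by Proposition~\ref{prop:K}(1). Then $\iota_\cC[\kappa]$ is represented by a map $Y\to\cC_d$ whose composition with $j$ is a weak equivalence. So $j$ is surjective on homotopy groups. The negative bundle was identified in Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Apply Theorem~\ref{thm:main} to the class $\{H_0+V\}$, where $H_0$ is given by~\eqref{eq:legendre}. This proves (1), and (2) follows from Proposition~\ref{prop:K}. The Jacobi curve defines a continuous map $\cH_d\to\Omega_d$. By Proposition~\ref{prop:all} and Theorem~\ref{thm:curves}, this map has the connectivity stated in (3). Hence so does its composition with $j$.
\end{proof}

\begin{corollary}
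\label{cor:bundles}
Let $\cC$ be a class, and let $Y$ be a finite complex. A Euclidean vector bundle of rank $d\geq1$ over $Y$ is isomorphic to the negative bundle of a family $Y\to\cC_d$ if, and only if, it has a symmetric endomorphism and $n$ sections that form a controllable pair in every fibre. This holds for all bundles if $\dim Y<n$, and it fails for some bundle over $\R P^n$.
\end{corollary}

\begin{proof}
The condition says that the bundle is induced from $\cE$, so the first assertion follows from Theorem~\ref{thm:main}. In a non-controllable pair, some line of $\R^d$ is invariant under $a$ and is annihilated by $b^T$. Such pairs therefore form a set of codimension at least $(d-1)+n-(d-1)=n$, which a generic section avoids if $\dim Y<n$.

By Proposition~\ref{prop:K}(2), the characteristic class $\sum x_i^n$ of $\cE$ vanishes. It does not vanish for the sum of the tautological line bundle over $\R P^n$ and a trivial bundle.
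\end{proof}

\begin{remark}
The same codimension count shows that the classifying map $K_{n,d}\to BO(d)$ is $(n-1)$-connected. So the two maps
$$
\Omega_d\longleftarrow\cC_d\longrightarrow BO(d),
$$
given by the Jacobi curve and by the negative subspace, are both isomorphisms on $\pi_m$ for $m<\min(d,n-1)$. In this range we recover Bott's equivalence $\Omega(U/O)\simeq\Z\times BO$~\cite{Bo}. Outside it, the negative bundle need not determine the family. For example, if $n=2$ and $d\geq1$, then $\pi_1(\cC_d)=\Z$. This follows from Proposition~\ref{prop:K}(1) for $d=1$, and from $\pi_2(L(\R^4))=\Z$ for $d\geq2$.
\end{remark}

We finish with singular extremals, such as those of control-affine problems.

\begin{corollary}
\label{cor:singular}
Let the form~\eqref{eq:Q} be totally controllable and have smooth coefficients. Suppose that $R\equiv0$, that $\rank B\equiv k<n$, and that the Goh condition holds, that is, $NB$ is symmetric. Then the interior, in the uniform topology, of the set of potentials $V$ with $\ind\big(Q-\int q\cdot Vq\big)=d$ is weakly homotopy equivalent to $K_{n-k,d}$.
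\end{corollary}

\begin{proof}
We use the Goh transformation~\cite{Go}. After a smooth linear change of the state, $q=(q_1,q_2)\in\R^{n-k}\times\R^k$ and $Bu=(0,u)$. Substitute $u=\dot q_2-(Aq)_2$ in~\eqref{eq:Q} and integrate by parts. By the Goh condition all derivatives disappear, and we get
$$
Q=\int_0^1q\cdot Wq\,dt,\qquad\dot q_1=A_{11}q_1+A_{12}q_2,
$$
with a smooth symmetric matrix $W$. Regard $q_2$ as a control. The new system is totally controllable. By density, the index does not change if $q_2$ ranges over $L^2$ instead of $H^1_0$.

The matrices $W-V$ run through all smooth costs for the new system. If such a cost is not regular, then subtracting $\varepsilon|q|^2$ makes the index infinite. If it is regular and degenerate, the same operation increases the index. So the interior in question is the set of regular non-degenerate costs of index $d$. It remains to apply Example~\ref{ex:costs} and Theorem~\ref{thm:main}.
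\end{proof}

\begin{remark}
Our results do not cover second variations that fail to be totally controllable, such as those of bang-bang extremals in general; compare Example~\ref{ex:split}. The boundary conditions also matter. For $\pi<\omega<2\pi$, the periodic form $\int_0^1(\dot q^2-\omega^2q^2)\,dt$ has index $1$, but no single point constraint makes it non-negative.
\end{remark}

\section*{Appendices}
\appendix

\section{Topology of the space of controllable pairs}
\label{app:K}

\begin{proof}[Proof of Proposition~\ref{prop:K}]
\emph{Step 1.} The last column $be_n$ is a section of $\cE$ transversal to zero, and its zero set is $K_{n-1,d}$. On the complement of this set we make one step of the Lanczos algorithm. Let $v=be_n/|be_n|$, let $\pi$ be the orthogonal projection onto $v^\perp$, and put
$$
a'=\pi a|_{v^\perp},\qquad b'=(\pi be_1,\dots,\pi be_{n-1},\pi av).
$$
The eigenvectors of $a$ annihilated by $b^T$ are exactly the eigenvectors of $a'$ annihilated by $b'^T$. So one pair is controllable if and only if the other is. The remaining data are $|be_n|>0$, $v\cdot av$, and $v\cdot be_i$ for $i<n$, and they are arbitrary. Thus the complement is $K_{n,d-1}\times\R^{n+1}$, and on it $\cE$ is the sum of the bundle $\cE$ of $K_{n,d-1}$ and a trivial line.

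By the tubular neighbourhood theorem, $K_{n,d}$ is obtained up to homotopy from $K_{n,d-1}$ by attaching a bundle of $d$-discs over $K_{n-1,d}$. By induction it is equivalent to a finite complex, and the generating polynomial of the cells satisfies
$$
p_{n,d}(s)=p_{n,d-1}(s)+s^dp_{n-1,d}(s),\qquad p_{n,0}=1,\qquad p_{0,d}=0\quad(d>0).
$$
This is the recursion for the Gaussian binomial coefficients, which proves (1).

\emph{Step 2.} We use coefficients in $\Z_2$. We show by induction that $H^*(K_{n,d})$ is generated by the classes $w_i(\cE)$ and has Poincar\'e polynomial $p_{n,d}$. By the induction hypothesis and Step 1, the restriction to $H^*(K_{n,d-1})$ is onto. So the Thom--Gysin sequence becomes
$$
0\to H^{*-d}(K_{n-1,d})\to H^*(K_{n,d})\to H^*(K_{n,d-1})\to0.
$$
The first map sends the restriction of a class $\alpha$ to $w_d(\cE)\alpha$. Both assertions follow.

Now fix distinct times $\tau_1,\dots,\tau_d$, and map $(\R P^{n-1})^d$ to $K_{n,d}$ by sending unit vectors $v_i$ to $\sum v_iv_i^T\delta_{\tau_i}$. The bundle $\cE$ pulls back to the sum of the tautological lines. So the image of $H^*(K_{n,d})$ is the ring of invariants in Theorem~\ref{thm:A}. This ring has a basis of monomial symmetric functions, and its dimension is $\binom{n-1+d}{d}=p_{n,d}(1)$. Hence the pull-back is injective, which proves (2).

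\emph{Step 3.} Let $K'\subset K_{n,d+n}$ be the set of pairs $[\hat a,\hat b]$ with $\rank\hat b=n$. Its complement is a finite union of submanifolds of codimension at least $d+1$. So the inclusion of $K'$ is $d$-connected. Let $\pi$ now denote the orthogonal projection onto $(\im\hat b)^\perp$. As in Step 1, the map
$$
\ell:K'\to K_{n,d},\qquad\ell[\hat a,\hat b]=\big[\pi\hat a|_{(\im\hat b)^\perp},\ \pi\hat a\hat b\big],
$$
is a trivial fibration with contractible fibre. The coordinates in the fibre are the symmetric matrices $\hat b^T\hat b>0$ and $\hat b^T\hat a\hat b$.

The map in (3) is $\alpha[a,b]=\big[0\oplus a,\binom{\id}{b}\big]$, and it takes values in $K'$. Let $\pi_s$ be the orthogonal projection onto the complement of the image of $\binom{\id}{sb}$, and consider the pairs
$$
\Big[\pi_s(0\oplus a)|_{\im\pi_s},\ \pi_s\tbinom{0}{ab}\Big],\qquad0\leq s\leq1.
$$
For $s>0$ this is a value of $\ell$ with the second entry divided by $s$, so it is controllable. For $s=0$ it is $[a,ab]$, which is controllable because $a>0$. For $s=1$ it is $\ell\alpha[a,b]$. Finally, the path $[a,a^sb]$ joins $[a,ab]$ to $[a,b]$.

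Thus $\ell\alpha$ is homotopic to the inclusion $K_{n,d}((0,\infty))\to K_{n,d}$. Hence $\alpha$ is a homotopy equivalence as a map into $K'$, which proves (3).
\end{proof}

\section{Proofs of auxiliary lemmas}
\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The inequality $\|P_1^{1/2}-P_2^{1/2}\|^2\leq\|P_1-P_2\|$ shows that $P^{1/2}\in L^2$ depends continuously on $P\in L^1$. Now (1) follows from the variation of constants formula and the Arzel\`a--Ascoli theorem.

The map $w\mapsto q(1)$ fails to be onto exactly when~\eqref{eq:jacobi} has a non-zero solution with $q\equiv0$. If it is onto, the Lagrange multiplier rule identifies $\ker Q_H$ with the solutions that satisfy $q(0)=q(1)=0$, through $w=P^{1/2}p$. This gives the first assertion of (2). Near a point of $\cH_d$, the domains of the forms make up a Hilbert bundle. On it, $Q_H$ is given by a norm-continuous family of invertible operators, each a compact perturbation of the identity. This gives the rest of (2).

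For (3), note that $|w|^2-q\cdot Cq\geq\sup_p\big(2p\cdot\dot q-2H(t,p,q)\big)$, with equality if $P>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $f$ be a map of a disc into $U$, with a lift over the boundary. Triangulate the disc finely. Assign to each boundary vertex its given lift, and to each interior vertex $v$ a point whose image is close to $f(v)$. Extend this affinely over the simplices. By compactness and local convexity, the straight-line homotopies to $f$ and to the given lift stay in $U$ and in $\varphi^{-1}(U)$, respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crossing}]
Let $\tau$ be a crossing of $\Lambda^0\in\cX_d$, and let $Z=\Lambda^0(\tau)\cap\Pi$. Apply a constant symplectic shear that fixes $\Pi$ pointwise and makes $\Lambda^0(\tau)$ transversal to $\{p=0\}$. This changes $S$ by a constant. Near $\tau$, every curve close to $\Lambda^0$ now has the form $\{(p,T(t)p)\}$. In this chart $\Lambda\cap\Pi=\ker T$, the velocity is $\dot T$, and $S=-T^{-1}$.

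The Schur complement of $T^0(t)$ on $Z$ is $(t-\tau)\dot T^0(\tau)|_Z+O((t-\tau)^2)$. This gives the statements about the pole and the determinant. Since $\dot T^0(\tau)|_Z>0$, the $\dim Z$ small eigenvalues of $T(t)$ are strictly increasing near $\tau$, and each of them vanishes exactly once. For $\tau=0$ they all vanish at $t=0$. This proves that $\cX_d$ is open.

Let $\tau>0$. Choose orthonormal bases at all crossings of $\Lambda$ near $\tau$, and denote their vectors by $p_i\in\ker T(\tau_i)$. These vectors are bounded. If $\tau_i\neq\tau_j$, then
$$
p_i\cdot\frac{T(\tau_j)-T(\tau_i)}{\tau_j-\tau_i}\,p_j=0.
$$
So, as $\Lambda\to\Lambda^0$, every limit of the system $(p_i)$ is a basis of $Z$ that is orthonormal for $\dot T^0(\tau)$. Hence $\sum p_ip_i^T\delta_{\tau_i}$ converges to $\mu_\tau\delta_\tau$, and $c$ is continuous.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
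Pass to a subsequence along which the times of the constraints converge. Let $s_1,\dots,s_l\in[0,1]$ be the distinct limits. Identify $\cU$ with its dual, and let $\Phi_i^m\subset\cU$ be the span of the constraints whose times tend to $s_i$. Passing to a further subsequence, we may assume that orthonormal bases of the spaces $\Phi_i^m$ converge weakly. Let $W$ be the common kernel of the limit functionals. There are at most $d$ of them.

A limit functional associated with $s_i$ vanishes on every control whose trajectory is zero near $s_i$. Such controls are dense in $\{u\in\cU:q(s_i)=0\}$. Indeed, replace $u$ by zero in a small neighbourhood of $s_i$. Then correct the small errors in $q(s_i)$ and $q(1)$ by controls supported in fixed intervals to the left and to the right of $s_i$, respectively. So each limit functional has the form $p\cdot q(s_i)$, and it is zero if $s_i\in\{0,1\}$. Thus $W$ is defined by at most $d$ point constraints.

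Choose disjoint closed intervals $I_i\subset[0,1]$ that are relative neighbourhoods of the points $s_i$. By total controllability, there are bounded operators $T_i:\cU\to\cU$ such that the trajectory of $T_iv$ coincides with that of $v$ in a fixed neighbourhood of $s_i$ and vanishes outside $I_i$.

Let $u\in W$, and let $v_i^m$ be its orthogonal projection onto $\Phi_i^m$. By weak convergence of the bases, $v_i^m\to0$. For large $m$, the control $u_m=u-\sum_iT_iv_i^m$ satisfies all the constraints that define $W_m$, and $u_m\to u$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ag} A. Agrachev. Topology of quadratic maps and Hessians of smooth maps. \emph{J. Soviet Math.}, 49:990--1013, 1990.

\bibitem{AB} A. Agrachev and I. Beschastnyi. Jacobi fields in optimal control: Morse and Maslov indices. arXiv:1810.02960, 2018.

\bibitem{AB2} A. Agrachev and I. Beschastnyi. Jacobi fields in optimal control II: one-dimensional variations. arXiv:1811.09217, 2018.

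\bibitem{AM} A. Agrachev and M. Motta. Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434, 2026.

\bibitem{Ar1} V. I. Arnold. Modes and quasimodes. \emph{Funct. Anal. Appl.}, 6:94--101, 1972.

\bibitem{Ar2} V. I. Arnold. The Sturm theorems and symplectic geometry. \emph{Funct. Anal. Appl.}, 19:251--259, 1985.

\bibitem{Bo} R. Bott. The stable homotopy of the classical groups. \emph{Ann. of Math.}, 70:313--337, 1959.

\bibitem{BD} C. I. Byrnes and T. E. Duncan. On certain topological invariants arising in system theory. In \emph{New Directions in Applied Mathematics}, pages 29--71. Springer, 1982.

\bibitem{CK} D. Chelkak and E. Korotyaev. Weyl--Titchmarsh functions of vector-valued Sturm--Liouville operators on the unit interval. \emph{J. Funct. Anal.}, 257:1546--1588, 2009.

\bibitem{CM} M. C. Crabb and S. A. Mitchell. The loops on $U(n)/O(n)$ and $U(2n)/Sp(n)$. \emph{Math. Proc. Cambridge Philos. Soc.}, 104:95--103, 1988.

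\bibitem{Du} J. J. Duistermaat. On the Morse index in variational calculus. \emph{Adv. Math.}, 21:173--195, 1976.

\bibitem{GL} I. M. Gelfand and V. B. Lidskii. On the structure of the regions of stability of linear canonical systems of differential equations with periodic coefficients. \emph{Uspekhi Mat. Nauk}, 10(1):3--40, 1955.

\bibitem{Go} B. S. Goh. The second variation for the singular Bolza problem. \emph{SIAM J. Control}, 4:309--325, 1966.

\bibitem{He} U. Helmke. Topology of the moduli space for reachable linear dynamical systems: the complex case. \emph{Math. Systems Theory}, 19:155--187, 1986.

\bibitem{MM} A. A. Melkman and C. A. Micchelli. Spline spaces are optimal for $L^2$ $n$-width. \emph{Illinois J. Math.}, 22:541--564, 1978.

\bibitem{Ni} L. I. Nicolaescu. Generalized symplectic geometries and the index of families of elliptic problems. \emph{Mem. Amer. Math. Soc.}, 128(609), 1997.

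\bibitem{Pa} R. S. Palais. Homotopy theory of infinite dimensional manifolds. \emph{Topology}, 5:1--16, 1966.

\bibitem{Sa} N. C. Saldanha. The homotopy type of spaces of locally convex curves in the sphere. \emph{Geom. Topol.}, 19:1155--1203, 2015.

\bibitem{Se} G. Segal. The topology of spaces of rational functions. \emph{Acta Math.}, 143:39--72, 1979.

\end{thebibliography}

\end{document}
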